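# Portfolio Optimization with Factors, Scenarios, and Short Positions That Cannot Be Trimmed

Claude

*Autonomous unpublished manuscript*

This paper shows how a fast long-only optimizer, written for a factor or scenario model of covariance, can compute the exact long-short efficient frontier under any linear constraints and position limits. Jacobs, Levy, and Markowitz (2005) proved this for constraints with a trimming property, Property P. We remove that hypothesis, assuming only positive idiosyncratic variances and no unlimited riskless profit. The problem is restated with diagonal idiosyncratic risk, at most three risky variables per security, and $G$ added equations. The number $G$ is found by linear programming and is zero when there are no position limits. No diagonal restatement that is valid for all right-hand sides and all return forecasts can add fewer equations. We also give a necessary and sufficient condition for the 2005 method itself to be correct for every factor model, and show that testing this condition is coNP-complete.

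*Subject classifications:* finance, portfolio: long-short optimization; programming, quadratic: reformulation.

## 1. Introduction

This paper concerns the mean-variance efficient frontier of an investor who holds both long and short positions. The critical line algorithm (CLA) of Markowitz (1956) computes this frontier under any linear constraints. For long-only portfolios it runs much faster when returns follow a factor or scenario model, because variance then consists of a few common terms plus one square for each security (Sharpe 1963, Markowitz and Perold 1981, Perold 1984).

Short positions disturb this structure. The long and short positions in a stock are separate variables whose idiosyncratic returns cancel. Jacobs et al. (2005) proved that the cancellation can be ignored if the constraints have *Property P*. Roughly, the property says that overlapping long and short positions can always be closed out at no loss. They also showed that ignoring the cancellation can otherwise give a wrong frontier. The property fails in some simple cases, such as a fund whose long and short totals are both fixed.

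Our principal result is that Property P can be dropped, and we determine exactly what dropping it costs. Suppose that idiosyncratic variances are positive and that there is no unlimited riskless profit. Then every long-short model is equivalent to a long-only model with the same factors and $G$ added equations (Theorem 1). It can be solved by any long-only program that accepts linear equations, bounds, and riskless variables. No model of this form that remains equivalent for all right-hand sides and return forecasts has fewer added equations, however many variables it uses (Theorem 2). Without position limits, $G=0$. For a fund with fixed long and short totals and finite limits, $G$ is the number of distinct short rebate rates. If the program may be altered, the work per iteration can be made independent of $G$ (Theorem 3).

We also determine when no restatement is needed. A condition weaker than Property P, called *Property S*, is necessary and sufficient for the method of Jacobs et al. to be correct for every factor model (Theorem 4). Testing it is coNP-complete (Theorem 5), whereas the restatement can be built in polynomial time.

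These results generalize Theorem 3 of Jacobs et al. (2005), which in turn extends Alexander (1993) and Kwan (1995); see also Jacobs et al. (2006). The closest recent work known to us is Schmelzer (2026). That paper retains the factor structure under a cap on gross exposure and linear constraints on net positions, a setting in which the two sides of a stock need never be held together. We allow arbitrary coefficients on the two sides, so that holding both may be efficient. In energy storage, Liu et al. (2026) split simultaneous charging and discharging into a net part and a cycling part limited by the remaining capacity. They use this to characterize when one linear relaxation is exact. We start from the same split. Our contribution is to preserve a diagonal quadratic objective with the fewest possible equations.

Section 2 states the problem, and §3 describes constraints that violate Property P. Section 4 defines $G$. Section 5 constructs the equivalent model, and §6 shows that $G$ cannot be reduced. Section 7 treats Property S. Section 8 gives an example, and §9 is a summary.

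## 2. The General Long-Short Problem

There are $n$ risky securities, with long positions $x_i$ and short positions $y_i$. There are also $n_0$ riskless variables $c_j$, such as cash, borrowing, and slacks. A portfolio $X=(x,y,c)$ is *feasible* if

$$AX=b, \tag{1}$$

$$0\le x\le u,\qquad 0\le y\le v,\qquad 0\le c\le \bar c. \tag{2}$$

Here $A$ has $m$ rows, and each upper bound is positive and may be infinite.[1] We keep the bounds apart from (1) because portfolio programs handle them without enlarging their systems of equations.

Let $z=x-y$ be the vector of *net positions*. Expected return and variance are

$$E=\mu'X,\qquad V=z'Cz,\qquad C=BQB'+D. \tag{3}$$

The matrix $B$ is $n\times K$, $Q$ is positive semidefinite, and $D$ is diagonal with entries $d_i>0$. Thus $C$ is positive definite. In a factor model, $B$ holds the betas and $Q$ the factor covariances. A scenario model has the same form, with the scenario probabilities on the diagonal of $Q$ (Jacobs et al. 2005, §4).

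A combination $(E_1,V_1)$ *matches* $(E,V)$ if $E_1\ge E$ and $V_1\le V$. A feasible combination is *efficient* if no other feasible combination matches it. Two models are *equivalent* if every feasible combination of each is matched by a feasible combination of the other. Because matching is a partial order, equivalent models have the same efficient combinations.

We call (1)–(3) the *original* model. The *modified* model of Jacobs et al. replaces $V$ by

$$V'=z'BQB'z+\sum_i d_i(x_i^2+y_i^2)=V+2\sum_i d_ix_iy_i. \tag{4}$$

A portfolio is *trim* if $x_iy_i=0$ for all $i$. Hence $V'\ge V$, with equality exactly for trim portfolios.

Property P requires that, for every feasible $X$ and every $i$, one can subtract $\min(x_i,y_i)$ from both $x_i$ and $y_i$ and, by adjusting riskless variables alone, remain feasible without lowering $E$. Jacobs et al. (2005, Theorem 3) prove that the original and modified models then have the same efficient combinations.

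## 3. Box Positions in Practice

Equal long and short positions in one security form a *box*. A box has no variance. It earns the sum of the two expected returns, which is the short rebate rate $\rho_i$, and it counts toward the constraints.

Under a margin limit and a budget constraint, a box can be replaced by cash and slack, provided that cash is unrestricted and earns at least the rebate. Suppose instead that the mandate fixes both sides:

$$\sum_i x_i=b_1,\qquad \sum_i y_i=b_2. \tag{5}$$

An exact 130/30 fund has $(b_1,b_2)=(1.3,0.3)$, and a fully invested dollar-neutral fund has $(1,1)$. Closing a box now violates (5). A ceiling on cash, a floor on short exposure, or a rebate above the cash rate can also defeat Property P. In these cases boxes may belong in efficient portfolios.[2]

One remedy is to enter each box as a riskless security. Position limits complicate this, because the room left for a box depends on the net position in the same stock. The next section identifies the boxes for which this dependence matters.

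## 4. Modeling Box Positions

Call $(AX,\mu'X)\in\mathbb R^{m+1}$ the *profile* of $X$. Let $a_i$, $w_i$, and $k_j$ be the profiles of a unit long position in security $i$, a unit box in security $i$, and a unit of $c_j$. The profile of $X$ is then

$$\sum_i (z_ia_i+y_iw_i)+\sum_j c_jk_j. \tag{6}$$

Net positions range over $Z=\prod_i[-v_i,u_i]$, with infinite endpoints omitted. Given $z_i$, the bounds (2) confine $y_i$ to the interval between

$$\ell_i(z_i)=\max(0,-z_i)\quad\text{and}\quad h_i(z_i)=\min(v_i,u_i-z_i). \tag{7}$$

The function $\ell_i$ is convex. Call security $i$ *unlimited* if $u_i=v_i=\infty$. For every other security, $h_i$ is finite and concave.

Let $e=(0,\ldots,0,1)'$. Let $\Gamma$ be the convex cone generated by $-e$, the $k_j$ with $\bar c_j=\infty$, and the $w_i$ of unlimited securities. It consists of the changes in profile that are available without risk in any amount, including giving up return. Let $\Lambda=\Gamma\cap(-\Gamma)$. We assume throughout that

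$$e\notin\Gamma. \tag{8}$$

This is the assumption of no unlimited riskless profit. If it fails, no portfolio is efficient.

**Classes.** Divide the securities into three groups:

- $I^-$ contains those with $w_i\in\Gamma$, including all unlimited securities.
- $I^+$ contains those with $w_i\notin\Gamma$ and $-w_i\in\Gamma$.
- The remaining securities are *essential*.

Two essential securities belong to the same *class* if their $w_i$ are proportional modulo $\Lambda$. Let $G$ be the number of classes. The groups are found by $2n$ linear programs, and $\Lambda$ is spanned by those generators whose negatives lie in $\Gamma$. So $G$ can be computed in polynomial time.

For each class $g$, choose the box profile $\omega_g$ of one member. For every member $i$, choose $\kappa_i\ne0$ with $w_i-\kappa_i\omega_g\in\Lambda$. Given $z$, the sum $\sum_{i\in g}\kappa_iy_i$ ranges over the interval between

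$$S_g^-(z)=\sum_{i\in g}\min(\kappa_i\ell_i,\kappa_ih_i),\qquad S_g^+(z)=\sum_{i\in g}\max(\kappa_i\ell_i,\kappa_ih_i). \tag{9}$$

The sign of $\kappa_i$ decides each minimum and maximum. Therefore each term of $S_g^-$ is convex and each term of $S_g^+$ is concave.

Table 1 gives three cases. In the last, $w_i=(1,1,\rho_i)'$ and $\Gamma$ is generated by $-e$. Every security is then essential, and two share a class exactly when their rebates agree.

**Table 1.** Number of classes.

| Constraints | Position limits | $G$ |
|---|---|---|
| Margin limit and budget, with unrestricted cash earning at least every rebate | Any | 0 |
| Any linear constraints | None | 0 |
| Fixed totals (5) | Finite | Number of distinct rebate rates |

**Attainable Profiles.** For $z\in Z$, let $H(z)$ be the set of vectors $(AX,E)$ such that $X$ satisfies (2), has net positions $z$, and has $\mu'X\ge E$. Define

$$R=\Big\{\sum_jc_jk_j+\sum_{i\text{ unlimited}}s_iw_i-\tau e:\ 0\le c\le\bar c,\ s\ge0,\ \tau\ge0\Big\}.$$

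This set is a polytope plus $\Gamma$, so $R+\Gamma=R$. By (6),

$$H(z)=\sum_iz_ia_i+\sum_i[\ell_i,h_i]w_i+R.$$

For $i\in I^-$ we have $[\ell_i,h_i]w_i+\Gamma=\ell_iw_i+\Gamma$. For $i\in I^+$ the same set equals $h_iw_i+\Gamma$. Because $R+\Lambda=R$, an essential $w_i$ may be replaced by $\kappa_i\omega_g$. Hence

$$H(z)=\sum_i z_ia_i+\sum_{I^-}\ell_iw_i+\sum_{I^+}h_iw_i+\sum_{g=1}^G[S_g^-,S_g^+]\,\omega_g+R. \tag{10}$$

Let $\varphi_b(z)$ be the greatest expected return of a feasible portfolio with net positions $z$. The recession cone of $H(z)$ is $\Gamma$, so (8) makes $\varphi_b(z)$ finite wherever such a portfolio exists. The set $\{(z,E):E\le\varphi_b(z)\}$ is a linear image of a polyhedron. Thus $\varphi_b$ has a polyhedral domain, on which it is the minimum of finitely many affine functions.

## 5. Solution to the Long-Short Model

We first specify the models that a long-only program can solve. A *diagonal version* consists of:

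- a set $T$ of vectors $t$, of any finite dimension, defined by bounds on the coordinates and by $r$ linear equations, called the *added equations*;
- affine functions $z(t)\in\mathbb R^n$ and $p(t)=(b(t),E(t))\in\mathbb R^{m+1}$;
- a function $\Delta(t)$ that is a sum of convex polynomials of degree at most two, each in one coordinate.

We want one version to serve when the investor changes $b$ or revises return forecasts. A revision $\alpha\in\mathbb R^n$ changes the original mean to $\mu'X+\alpha'z$. Given $b$ and $\alpha$, the diagonal version has constraints $t\in T$ and $b(t)=b$. Its mean and variance are

$$E(t)+\alpha'z(t),\qquad z(t)'BQB'z(t)+\Delta(t). \tag{11}$$

The version is *exact* if it is equivalent to the original model for every $b$ and $\alpha$. It may depend in any way on the remaining data. A further factor is a variable tied to the others by one equation, and so counts toward $r$. The modified model is a diagonal version with $r=0$, although it need not be exact.

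**Lemma 1.** *A diagonal version is exact if and only if both of the following hold.*

(a) *Every $t\in T$ satisfies $z(t)\in Z$, $p(t)\in H(z(t))$, and $\Delta(t)\ge z(t)'Dz(t)$.*

(b) *For every $z\in Z$ and $p\in H(z)$, some $t\in T$ satisfies $z(t)=z$, $\Delta(t)=z'Dz$, and $p(t)=p+\tau e$ with $\tau\ge0$.*

**Proof.** Condition (a) matches each feasible $t$ by a portfolio with the same net positions, and (b) does the reverse. Together they imply exactness.

Now suppose that the version is exact. Take $t\in T$ with $z(t)=z_0$, $p(t)=(b,E_0)$, and variance $V_0$. The set

$$U=\{(z,E):E\le\varphi_b(z),\ z'Cz\le V_0\}$$

is closed and convex. By exactness, for every $\alpha$ it contains a point with $E+\alpha'z\ge E_0+\alpha'z_0$.

If $(z_0,E_0)\notin U$, separation gives $(\alpha,\lambda)$ with

$$\lambda E_0+\alpha'z_0>\sup_U(\lambda E+\alpha'z).$$

Here $\lambda\ge0$, because $E$ is unbounded below on $U$. On $U$, $z$ is bounded and so $E$ is bounded above. The inequality therefore survives a small increase in $\lambda$, and dividing by $\lambda$ gives a contradiction. Thus $(z_0,E_0)\in U$, which is (a).

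For (b), it suffices to treat $p=(b,\varphi_b(z_0))$. Choose $\gamma$ such that $\varphi_b(z)\le\varphi_b(z_0)+\gamma'(z-z_0)$ on the domain of $\varphi_b$, and put $\alpha=2Cz_0-\gamma$. Exactness gives $t\in T$ with $b(t)=b$, variance at most $z_0'Cz_0$, and

$$E(t)+\alpha'z\ge\varphi_b(z_0)+\alpha'z_0,\qquad\text{where } z=z(t).$$

By (a), $E(t)\le\varphi_b(z)$, so $2z_0'C(z-z_0)\ge0$. Also by (a), $z'Cz\le z_0'Cz_0$. These two inequalities give $(z-z_0)'C(z-z_0)\le0$, so $z=z_0$. The required statements about $\Delta(t)$ and $p(t)$ follow. □

We next split each net position into pieces, as is customary in separable programming (Dantzig 1963). Cut $[-v_i,u_i]$ at $0$. If $i\notin I^-$ and $u_i,v_i$ are finite and unequal, also cut it at $u_i-v_i$. Call the cut points $\zeta_{ij}$, in increasing order. Let $t_{ij}$ range over the $j$th of the resulting two or three closed intervals. For a function $f$ of the $i$th net position, put

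$$z_i(t)=\sum_jt_{ij}-\sum_j\zeta_{ij},\qquad \hat f=\sum_jf(t_{ij})-\sum_jf(\zeta_{ij}). \tag{12}$$

**Lemma 2.** *We have $z_i(t)\in[-v_i,u_i]$, and $\hat f\ge f(z_i(t))$ for every convex $f$. If each $t_{ij}$ is the point of its interval nearest to a given $z_i\in[-v_i,u_i]$, then $z_i(t)=z_i$ and $\hat f=f(z_i)$ for every $f$.*

**Proof.** Omit the index $i$. The points $\zeta_1$ and $t_1+t_2-\zeta_1$ are convex combinations of $t_1$ and $t_2$ with complementary weights. Hence

$$f(t_1+t_2-\zeta_1)+f(\zeta_1)\le f(t_1)+f(t_2).$$

If there is a third interval, repeat the argument with $t_1+t_2-\zeta_1\le\zeta_2\le t_3$. For the last statement, the numbers $t_j$ are the given net position and the cut points, so the sums in (12) cancel. □

We can now define the *box version*. Its variables are the $t_{ij}$, the $c_j$ with their bounds, a variable $s_i\ge0$ for each unlimited security, and a variable $W_g\ge0$ for each class. Form $\hat S_g^\pm$ by applying (12) to each term of (9). The added constraints, written as equations with slack variables, are

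$$W_g\le \hat S_g^+-\hat S_g^-,\qquad g=1,\ldots,G. \tag{13}$$

Net positions are given by (12), and

$$p(t)=\sum_i z_i(t)a_i+\sum_{I^-}\hat\ell_iw_i+\sum_{I^+}\hat h_iw_i+\sum_g(\hat S_g^-+W_g)\omega_g+\sum_jc_jk_j+\sum_{i\text{ unlimited}}s_iw_i, \tag{14}$$

$$\Delta(t)=\sum_id_i\Big(\sum_jt_{ij}^2-\sum_j\zeta_{ij}^2\Big). \tag{15}$$

The cuts include every kink of the functions used in (13) and (14). These expressions are therefore affine in the variables.

**Theorem 1.** *Assume $d_i>0$ for all $i$, and (8). For any constraints (1) and (2), the box version is an exact diagonal version with $G$ added equations and at most $3n$ risky variables. In particular, it has the same efficient combinations as the original model. Each efficient $t$ yields an efficient portfolio with net positions $z(t)$.*

**Proof.** We check the conditions of Lemma 1. Let $t\in T$ and $z=z(t)$. Lemma 2 gives $z\in Z$ and $\Delta(t)\ge z'Dz$. Together with (13), it also gives

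$$S_g^-(z)\le\hat S_g^-\le\hat S_g^-+W_g\le\hat S_g^+\le S_g^+(z).$$

For $i\in I^-$ we have $\hat\ell_i\ge\ell_i(z_i)$, so $(\hat\ell_i-\ell_i)w_i\in\Gamma$. For $i\in I^+$ we have $\hat h_i\le h_i(z_i)$, so $(\hat h_i-h_i)w_i\in\Gamma$. Comparing (14) with (10) and using $R+\Gamma=R$ shows that $p(t)\in H(z)$. This proves (a).

Given $z$ and $p\in H(z)$, choose the nearest points described in Lemma 2. Every hatted quantity then equals the corresponding function of $z$, and $\Delta(t)=z'Dz$. A representation of $p$ in (10) supplies $W$, $c$, $s$, and $\tau\ge0$ that satisfy (13) and give $p(t)=p+\tau e$. This proves (b).

Finally, (a) supplies a portfolio with net positions $z(t)$ that matches a given efficient $t$. By equivalence, that portfolio is efficient. □

The proof shows how to recover the portfolio. Set $y_i=\ell_i(z_i)$ on $I^-$, adding $s_i$ where it is defined, and set $y_i=h_i(z_i)$ on $I^+$. In class $g$, choose values within (7) that satisfy $\sum\kappa_iy_i=\hat S_g^-+W_g$. Put $x=z+y$. Any remaining difference in profile lies in $\Gamma$, and is made up with unbounded riskless variables and unlimited boxes.

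Each interval lies on one side of zero, so changes of sign make all variables nonnegative. Constant terms can be carried by one further security whose bounds fix it at 1, and the resulting constant in variance is subtracted afterward. In the first case of Table 1, the $s_i$ are redundant, and the box version without them is the modified model.

## 6. The Number of Added Equations

Added equations slow a fast program, so one would like to trade them for added variables. The next theorem shows that this cannot be done. Its proof counts the parameters that determine the shape of $H(z)$. Describing a polyhedron up to translation by the right-hand side of its equations is an idea found in McMullen (1973).

**Theorem 2.** *Under the assumptions of Theorem 1, every exact diagonal version has at least $G$ added equations.*[3]

**Proof.** Assume $G\ge1$. Let

$$L_g(z)=S_g^+(z)-S_g^-(z)=\sum_{i\in g}|\kappa_i|\,\big(h_i(z_i)-\ell_i(z_i)\big),\qquad L=(L_1,\ldots,L_G).$$

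We show that $L(Z)$ has interior points in $\mathbb R^G$, and that a version with $r$ added equations confines it to finitely many affine sets of dimension at most $r$.

*Step 1: The range of $L$.* An essential security has at least one finite bound. The continuous function $h_i-\ell_i$ is zero at the corresponding endpoint and positive at $0$. So each $L_g$ ranges over an interval of positive length. Different classes depend on disjoint coordinates of $z$, so $L(Z)$ is the product of these intervals.

*Step 2: Recovering $L(z)$ from $H(z)$.* Let $\Gamma^\circ=\{\pi:\pi'\gamma\le0\text{ for all }\gamma\in\Gamma\}$. This cone spans $\Lambda^\perp$. For $\pi\in\Gamma^\circ$, let $\sigma_z(\pi)$ be the maximum of $\pi'p$ over $H(z)$. By (10),

$$\sigma_z(\pi)=\pi'p_0(z)+\sum_gL_g(z)\max(0,\pi'\omega_g)+\max_{p\in R}\pi'p, \tag{16}$$

where $p_0(z)$ does not depend on $\pi$ and the last term is finite.

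Fix $g$. Neither $\omega_g$ nor $-\omega_g$ lies in $\Gamma$. By Farkas's lemma, $\pi'\omega_g$ takes both signs on $\Gamma^\circ$, and hence on its relative interior. That interior therefore meets the subspace $\Lambda^\perp\cap\omega_g^\perp$ in a nonempty, relatively open set. No other $\omega_k$ is orthogonal to this whole subspace, because it would then be proportional to $\omega_g$ modulo $\Lambda$.

We can thus choose $\pi_g$ in the relative interior of $\Gamma^\circ$ with $\pi_g'\omega_g=0$ and $\pi_g'\omega_k\ne0$ for all $k\ne g$. Choose $\delta_g\in\Lambda^\perp$ with $\delta_g'\omega_g>0$. Take it so small that $\pi_g\pm\delta_g\in\Gamma^\circ$ and that the products with the other $\omega_k$ keep their signs. Then (16) gives

$$\sigma_z(\pi_g+\delta_g)+\sigma_z(\pi_g-\delta_g)-2\sigma_z(\pi_g)=(\delta_g'\omega_g)L_g(z)+\text{constant}, \tag{17}$$

where the constant does not depend on $z$.

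*Step 3: Describing $H(z)$ by $r$ parameters.* Consider an exact version with added equations $Ft=f$. For $z\in Z$, let $T(z)$ be the set of minimizers of $\Delta(t)-2z'Dz(t)$ on $T$. By Lemma 1(a), this objective is at least

$$(z(t)-z)'D(z(t)-z)-z'Dz.$$

By Lemma 1(b), it attains $-z'Dz$. Thus $T(z)$ consists of the $t\in T$ with $z(t)=z$ and $\Delta(t)=z'Dz$. Because $\pi'e\ge0$ on $\Gamma^\circ$, the two parts of the lemma also give

$$\sigma_z(\pi)=\max_{t\in T(z)}\pi'p(t),\qquad \pi\in\Gamma^\circ. \tag{18}$$

Fix Kuhn-Tucker multipliers for $Ft=f$ in the problem defining $T(z)$. The set $T(z)$ consists of the points that satisfy $Ft=f$ and minimize the Lagrangian subject to the bounds. The Lagrangian is separable. A coordinate with a positive quadratic coefficient has a single minimizing value. Each remaining coordinate is either held at one of its bounds or is free within them.

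Write $t^0$ for the vector of these remaining coordinates. On $T(z)$, the other coordinates are fixed and $t^0$ ranges over

$$\{t^0\in\Phi:\ F^0t^0=\xi\}.$$

Here $F^0$ is the corresponding part of $F$, $\xi=\xi(z)\in\mathbb R^r$, and $\Phi=\Phi(z)$ is one of the finitely many faces of the region defined by the bounds on $t^0$. Let $P^0$ be the matrix of coefficients of $t^0$ in $p(t)$. Then (18) becomes

$$\sigma_z(\pi)=\pi'p_1(z)+\max\{\pi'P^0t^0:\ t^0\in\Phi,\ F^0t^0=\xi\} \tag{19}$$

for some vector $p_1(z)$.

The first term of (19) cancels on the left of (17). For fixed $\Phi$ and $\pi$, linear programming duality shows that the second term, where finite, is the minimum of finitely many affine functions of $\xi$. Only $3G$ vectors $\pi$ occur in (17). Therefore $L(z)$ is always the image of $\xi(z)$ under one of finitely many affine maps from $\mathbb R^r$ to $\mathbb R^G$. If $r<G$, these images have measure zero, contrary to Step 1. □

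For example, a fund subject to (5), with finite limits and $n$ different rebates, needs $n$ added equations. It is then better to alter the program. Ordinary block elimination suffices, because few securities can have both sides free at once.

On a critical line, the OUT variables are held at bounds. The IN variables satisfy (1) and their first-order conditions for minimizing $V/2-\lambda E$. The CLA moves one variable at a time between OUT and IN, and keeps these equations nonsingular (Markowitz and Todd 2000).

**Theorem 3.** *Let $d_i>0$ for all $i$, and $K+m\ge1$. Suppose that successive IN sets of the original model differ in one variable and have nonsingular equations. After initialization, each iteration can be performed in $O\big((n+n_0)(K+m)+(K+m)^2\big)$ arithmetic operations.*

**Proof.** Factor $Q$ in advance, so that we may take $Q=I$. Let $B_i$ be row $i$ of $B$, let $\delta=B'z$, and let $\nu$ be the multipliers of (1).

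Let $N$ be the set of securities with at least one side IN. For $i\in N$, let $(\tilde A_i,\tilde\mu_i)$ be the profile of the long side if that side is IN, and minus the profile of the short side otherwise. Collect in a vector $s$ the riskless IN variables and the $y_i$ of securities with both sides IN. Let $A_0$ and $\mu_0$ hold the constraint columns and means of the corresponding profiles $k_j$ and $w_i$. The equations of the critical line are equivalent to

$$d_iz_i+B_i\delta+\tilde A_i'\nu=\lambda\tilde\mu_i\quad(i\in N),\qquad A_0'\nu=\lambda\mu_0,$$

$$\sum_N\tilde A_iz_i+A_0s=\tilde b,\qquad \delta-\sum_NB_i'z_i=\tilde\delta,$$

where $\tilde b$ and $\tilde\delta$ account for the OUT variables.

A nonzero $s$ with $A_0s=0$ would make this system singular. So $A_0$ has at most $m$ columns. Eliminate the $z_i$, and pad $s$ to length $m$ with equations setting the unused entries to zero. This leaves a nonsingular system of order $K+2m$.

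Security $i\in N$ contributes the rank-one term $(B_i,\tilde A_i')'(B_i,\tilde A_i')/d_i$ to its matrix. An iteration changes at most one such term, one row, and one column, so the change has rank at most four. The Sherman-Morrison-Woodbury formula updates the inverse in $O((K+m)^2)$ operations. The right-hand sides, positions, reduced costs, and next critical value of $\lambda$ take $O((n+n_0)(K+m))$ more. □

## 7. When the Modified Model Suffices

We now fix $b$, with $\alpha=0$, and ask when the modified model is already correct. The answer weakens Property P in two ways. All securities may be trimmed at once, and net positions may be scaled down.

**Property S.** For every feasible portfolio $X$, with net positions $z$, there are $\theta\in[0,1]$ and a trim feasible portfolio $Y$ with net positions $\theta z$ and $\mu'Y\ge\mu'X$.

Repeated use of Property P gives Property S with $\theta=1$. The converse is false. Take one security, cash $c=1-x\ge0$, and the constraint $y\le2x$. Let the cash rate $r_c$ lie between the rebate $\rho$ and the long expected return $\mu_1$. Then

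$$E=r_c+(\mu_1-r_c)z-(r_c-\rho)y.$$

If $z\ge0$, ordinary trimming works. If $z<0$, the all-cash portfolio serves, with $\theta=0$. So Property S holds, although the feasible portfolio $(x,y)=(1/2,1)$ cannot be trimmed.

**Theorem 4.** *Assume that the original model is feasible and satisfies (8), and fix any positive diagonal $D$. The following are equivalent.*

(i) *Property S holds.*

(ii) *For every $B$ and $Q$, the original and modified models have the same efficient combinations.*

(iii) *They have the same efficient combinations for every one-factor model $C=\beta\beta'+D$, where $\beta\in\mathbb R^n$.*

*When these conditions hold, the efficient portfolios of the modified model are exactly the trim efficient portfolios of the original model.*

**Proof.** Assume (i). The portfolio $Y$ in Property S has $V'(Y)=\theta^2V(X)\le V(X)$. Because also $V\le V'$ everywhere, the models are equivalent, which gives (ii). Plainly (ii) implies (iii).

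Whenever the two models have the same efficient combinations, an efficient portfolio of the modified model must have $V=V'$. Otherwise its combination $(E,V')$ would be inefficient in the original model. It is therefore trim and efficient in the original model. Conversely, a trim efficient portfolio has $V'=V$ and is efficient in the modified model. This proves the last statement.

Assume (iii). Let $X$ be feasible, with net positions $z$ and mean $E_0$. Consider the polyhedron $Z_0=\{\zeta:\varphi_b(\zeta)\ge E_0\}$. Let $\theta$ be the least number in $[0,1]$ for which $z_*=\theta z$ lies in $Z_0$. We choose $\beta$ so that $z_*$ minimizes variance on $Z_0$.

If $z_*=0$, any $\beta$ will do. Otherwise, the minimality of $\theta$ implies that one of the inequalities defining $Z_0$ has the form $\eta'\zeta\ge\eta'z_*$ with $\eta'z_*>0$. Scale $\eta$ up until $q=\eta-Dz_*$ satisfies $q'z_*>0$. As in the symmetric rank-one update of quasi-Newton methods, put

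$$\beta=q/\sqrt{q'z_*}.$$

Then $Cz_*=\eta$. For every $\zeta\in Z_0$ other than $z_*$,

$$\zeta'C\zeta>z_*'Cz_*+2\eta'(\zeta-z_*)\ge z_*'Cz_*.$$

In either case, $(\varphi_b(z_*),z_*'Cz_*)$ is efficient, and every portfolio that provides it has net positions $z_*$. By (iii) and the second paragraph of this proof, one such portfolio is trim. Its mean is at least $E_0$, so Property S holds. □

**Theorem 5.** *For feasible models with rational data that satisfy (8), deciding Property S is coNP-complete. This remains true when $m=3$.*

**Proof.** We reduce from PARTITION, which is NP-complete (Karp 1972), by way of norm maximization (compare Mangasarian and Shiau 1986). Given positive integers $q_1,\ldots,q_k$, PARTITION asks whether $\sum q_iz_i=0$ for some $z\in\{-1,1\}^k$. Let $\bar q=\max q_i$.

Take securities $1,\ldots,k$ with $u_i=v_i=1$, and a security $0$ with $u_0=2$ and $v_0=1$. Let $\mu=0$, and impose

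$$z_0=1,\qquad\sum_{i=1}^kq_iz_i=0,\qquad\sum_{i=1}^k(x_i+y_i)-y_0\le k-1/\bar q.$$

Every point of $\Pi=\{z\in[-1,1]^k:\sum q_iz_i=0\}$ is attained by a feasible portfolio with $y_0=1$. The first constraint forces $\theta=1$ in Property S, and forces $y_0=0$ in a trim portfolio. So Property S holds exactly when $\sum|z_i|\le k-1/\bar q$ throughout $\Pi$.

A partition violates this inequality. If there is no partition, each vertex of $\Pi$ has $k-1$ coordinates equal to $\pm1$. Its remaining coordinate $z_j$ is a multiple of $1/q_j$ with $|z_j|<1$. The inequality then holds at the vertices, and by convexity on all of $\Pi$. This proves hardness.

For membership in coNP, let $\mathcal H=\{(z,E):E\le\varphi_b(z)\}$. For a closed orthant $O$, define the polyhedron $\mathcal H_O\subseteq\mathcal H$ in the same way from the trim feasible portfolios with net positions in $O$. Property S fails exactly when there is a *witness*: an orthant $O$ and a point $(z,E)\in\mathcal H$ with $z\in O$, such that $(\theta z,E)\notin\mathcal H_O$ for all $\theta\in[0,1]$. Two linear programs verify a witness. It remains to find one of polynomial size.

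Given a witness, scale $z$ down as far as $\mathcal H$ permits. The resulting point violates some inequality of $\mathcal H_O$. Also, either $z=0$, or some inequality $\eta'z+\gamma E\ge\gamma_0$ of $\mathcal H$ is tight there with $\eta'z>0$. Any point of $\mathcal H$ with $z\in O$ that meets these same conditions is a witness.

Projections of rational polyhedra can be described by inequalities that each have polynomial size. A solvable system of such inequalities, weak or strict, has a solution of polynomial size (Schrijver 1986, Chapter 10). A short witness therefore exists. □

## 8. Example

Consider two securities with equal betas, idiosyncratic variances $0.10$, and long expected returns $0.12$ and $0.08$. Impose (5) with $b_1=b_2=1$. Then $z_2=-z_1$, factor risk cancels, and $V=0.2z_1^2$.

First suppose that there are no position limits and that the rebates are $0.02$ and $0$. Here $G=0$, and the box version only adds two riskless securities. Its efficient portfolios hold $z_1$ long in security 1, $z_1$ short in security 2, and $1-z_1$ in the box of security 1. The frontier is

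$$E=0.02+0.02z_1,\qquad V=0.2z_1^2,\qquad 0\le z_1\le1.$$

The modified model instead selects $x_1=\min(1,\tfrac12+2\tau)$ and $y_1=\tfrac12-\tau$, for $0\le\tau\le\tfrac12$. Table 2 compares the results. For a mean of 2%, the modified model recommends a portfolio whose true standard deviation is 13.4%, although that mean is available without risk.

**Table 2.** Box version and modified model.

| $E$ | Box version $(x_1,y_1)$ | Its $V$ | Modified model $(x_1,y_1)$ | Its $V$ | Its $V'$ |
|---|---|---|---|---|---|
| 0.02 | (1.0, 1.0) | 0.000 | (0.7, 0.4) | 0.018 | 0.110 |
| 0.03 | (1.0, 0.5) | 0.050 | (0.9, 0.3) | 0.072 | 0.140 |
| 0.04 | (1.0, 0.0) | 0.200 | (1.0, 0.0) | 0.200 | 0.200 |

*Notes.* In each row, $x_2=1-x_1$ and $y_2=1-y_1$. The true variance is $V$, and $V'$ is the variance that the modified model reports.

Now let both rebates be $0.02$, and limit every position to $0.6$. There is one class. Write $t_i^+$ and $t_i^-$ for the sizes of the positive and negative pieces of $z_i$. The box version has constraints

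$$\sum_i t_i^++W=1,\qquad \sum_i t_i^-+W=1,\qquad W+\sum_i(t_i^++t_i^-)\le1.2.$$

The last is (13). It ends the frontier at $z_1=0.2$, which is correct because $x_1\le0.6$ and $y_1\ge0.4$. Without it, the program would continue to $z_1=0.6$. By Theorem 2, no exact diagonal version of this model avoids an added equation.

## 9. Summary

A long-only factor or scenario program can solve the long-short problem under any linear constraints and position limits, provided that idiosyncratic variances are positive and there is no unlimited riskless profit. Net positions are split into at most three pieces, and boxes are pooled into classes with one added equation each. No diagonal version that is valid for all right-hand sides and return forecasts adds fewer equations. When the classes are numerous, an altered program still needs only linear work per iteration in the number of variables, for fixed numbers of factors and constraints.

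The modified model of Jacobs et al. is correct for every factor model exactly when Property S holds. That property is coNP-complete to test, but the box version can be used without testing it.

## Endnotes

1. A security that can be held on one side only has $\ell_i=h_i$. It is placed in $I^-$ and given a single piece. The proofs are otherwise unchanged.

2. As in Jacobs et al. (2005), the original model permits boxes. A mandate that forbids them imposes the nonconvex conditions $x_iy_i=0$, which we do not treat.

3. Some uniformity in the data is needed for such a bound, because a single frontier could be computed in advance and built into the model. Exactness requires uniformity in both $b$ and $\alpha$. We do not claim the bound for versions tailored to one value of $b$.
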